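# The Law of Chain-of-Thought Compression for Random Boolean Trees: A Statistical Query Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a Chain-of-Thought (CoT) from the training data makes reasoning harder to learn. Li et al. (2026) proposed, without proof, that the cost follows a law $\Phi\propto e^{\lambda c\rho}$, where $c$ counts compressed steps and $\rho$ is the "logical density" of the task. We settle this for statistical query learning of random read-once trees. The trees have depth $c$, read $n\ge2^{c+1}$ uniform bits, and use XOR gates with probability $p$, AND gates otherwise, and random negations.

For $0<p<1/2$ the law holds: the cost is $n^{\Theta(c)}$. When $c=o(\log n)$ it is $n^{(\rho+o(1))c}$, with
$$\rho=\frac{\log(1+p)}{\log((1-p)/p)}.$$
In this regime we also find the exact exponent for every budget of $e^{tc}$ optimally chosen CoT tokens. The law fails from $p=1/2$ onward. The exponent is at least of order $c^2$ at $p=1/2$ and $(2p)^c$ for $1/2<p<1$, and these orders are attained when $\log n\ge2^c$. Finally, for every $p>0$, one scalar alignment target makes the cost polynomial.

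## 1 Introduction

A CoT divides a hard prediction into easy ones, at the price of many tokens. Li et al. (2026) asked how the difficulty of learning grows when these steps are compressed without supervision, and how the growth depends on the task. For parity, they showed that an order-$r$ interaction gives a one-layer model an initial gradient signal of size $m^{-r}$ at context length $m$. They then built a benchmark of random Boolean computations, NatBool-DAG, and proposed the *Law of CoT Compression* $\Phi\propto e^{\lambda c\rho}$.

Their analysis does not yield this law, and it leaves $\rho$ without a formula. Indeed, compressing $c$ layers of a parity tree creates order $2^c$, so its cost is doubly exponential. At the other extreme, read-once AND/OR trees are learnable in polynomial time (Schapire, 1994). The question is what happens for mixtures of gates.

We keep the hidden binary tree of their theory and give it random gates, as in their benchmark. Cost is measured in the statistical query (SQ) model. Our contributions are:

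- **The Law and Its Density.** For XOR probability $0<p<1/2$, the cost is $n^{\Theta(c)}$. When $c=o(\log n)$, the law holds with $\lambda=\log n$ and an explicit $\rho$.
- **The Token–Cost Frontier.** Under the same conditions, we determine the exponent when a teacher keeps the best $e^{tc}$ tokens. Exponentially many tokens can be kept without changing it.
- **A Phase Transition.** The law fails at $p=1/2$, where XOR gates begin to percolate. We find the growth rates that replace it, with matching upper bounds when $\log n\ge2^c$.
- **Escape by Alignment.** For every $p>0$, one fixed weighted sum of the trace lets an SQ learner recover the tree at polynomial cost.

## 2 Related Work

Kim and Suzuki (2025) separate learning parity with and without CoT. Huang et al. (2026) and Tsilivis et al. (2026) prove that simplified Transformers can internalize parity after training on its full trace. We study steps that are never supervised, in tasks that mix gates. Li and Mossel (2025) prove an $n^{\Omega(\log n/\log\log n)}$ SQ lower bound for *agnostically* learning nonlinear hierarchies of logarithmic depth. Our bounds concern random gates, hold with noiseless labels, and are two-sided. Malach and Shalev-Shwartz (2019) learn tree circuits under a local correlation assumption, which XORs of uniform bits violate. Leap complexity (Abbe et al., 2023; Joshi et al., 2024) gives the query exponent of a *fixed* sparse function as $n\to\infty$. Here the function grows and may depend on half of the inputs.

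We borrow several tools. The Parseval argument for SQ hardness is from Blum et al. (1994). Spectral samples are treated by Garban and Steif (2014), and our branching recursion is a form of the overlap recursion of Derrida and Pomeau (1986). Reconstructing a read-once polynomial at a point where all variables matter follows Bshouty et al. (1995). Finding such a point by a random bias is close to Kalai et al. (2009). The algorithm in Appendix C is the usual leap search, and Theorem 3 uses the staircase principle of Abbe et al. (2021).

## 3 Preliminaries and Setup

*Notation.* Logarithms are natural, $\chi_S(x)=\prod_{i\in S}x_i$, and $\hat f(S)=\mathbb E_x[f\chi_S]$. We put $K=2^c$ and let $c\to\infty$, with $n=n(c)\ge2K$ arbitrary. The parameters $p,t,\varepsilon$ are fixed, and constants may depend on them.

### 3.1 The Random Reasoning Problem

Take the complete binary tree of height $c$, and let $h(v)$ be the height of node $v$. Independently, each node gets a uniform sign $\xi_v$, and each internal node is XOR with probability $p$ and AND otherwise. These choices form the *logic* $G$. The *wiring* $\iota$ is an independent uniform injection of the $K$ leaves into $[n]$.

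For uniform $x\in\{\pm1\}^n$, a leaf has value $y_v=\xi_vx_{\iota(v)}$. A node with children $u,w$ has value
$$y_v=\xi_vy_uy_w\quad(\text{XOR}),\qquad y_v=\xi_v\min(y_u,y_w)\quad(\text{AND}).$$
The signs supply NOT and OR. The answer is $f=y_{\rm root}$. A *step* is a layer of the tree, and a *token* is the value of a non-root internal node.

Write $\beta_v=\mathbb E_xy_v$ and $P_v=(1+\beta_v)/2$. We use $\beta_h,P_h$ for these random variables at height $h$. Their signs are symmetric in the sense that $\beta_h$ and $-\beta_h$ have the same law, even given all gate types. Growing the tree downward replaces zero means by independent centered means. By multilinearity, $(P_h)$ is then a bounded martingale. We call its limit $P_\infty$.

### 3.2 Compressed Supervision and Learning Cost

A *teacher with budget $t\ge0$* inspects $G$ and chooses a set $R$ of fewer than $e^{tc}$ tokens. Training examples are $(x,(y_v)_{v\in R},f(x))$. Thus $t=0$ is full compression. Any token used at any stage of training counts toward the budget.

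An SQ learner (Kearns, 1998) adaptively asks for the expectations of $q$ functions of the example, valued in $[-1,1]$. An oracle answers within tolerance $\tau\le1$. The *cost* is $q/\tau^2$. The learner outputs a predictor of $f$ from $x$ alone. This model includes every network, with or without latent tokens, trained by clipped population gradients known to accuracy $\tau$.

**Definition 1 (Compression Complexity).** We write $\Phi\le B$ if some teacher and some learner of cost at most $B$ achieve expected error $o(1)$ against every oracle. We write $\Phi\ge B$ if, for every teacher and every learner of cost at most $B$, some oracle forces expected error at least
$$\mathbb E\min(P_c,1-P_c)-o(1).$$

The expectation displayed is the error of the best constant predictor. It is at least $p/(1+3p)$ by (5) below.

## 4 Theoretical Results

### 4.1 Logical Density and the Law of CoT Compression

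**Definition 2 (Logical Density).** For $0<p<1/2$, let $z_*=(1-p)/p$ and
$$\Psi(s)=\log\big(2p+2(1-p)\,\mathbb EP_\infty^s\big),\qquad \rho(p,t)=\frac{\max\{0,\ \min_{0\le s\le1}[\Psi(s)-(1-s)t]\}}{\log z_*}.$$

**Theorem 1 (Law of CoT Compression).** *Let $0<p<1/2$, $t\ge0$ and $\rho=\rho(p,t)$. For every $\varepsilon>0$ there is $C$ such that*
$$\Phi\le n^{(\rho+\varepsilon)c}e^{Cc^2}.$$
*If $\varepsilon<\rho$, then*
$$\Phi\ge n^{(\rho-\varepsilon)c},$$
*even for learners that are told $G$ and $R$.*

**Mechanism.** Informally, the nonconstant part of $f$ consists of interactions among about $(1+p)^c$ inputs. AND gates leave enough correlation to find these inputs in small groups. The obstruction is a set of $r$ inputs joined only by XOR gates, which occurs at rate about $z_*^{-r}$. Balancing $(1+p)^cz_*^{-r}=1$ gives the order that the learner must search.

**1. Full Compression.** The function $\Psi$ is convex and decreasing, and $\Psi(1)=\log(1+p)$. Hence
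$$\rho(p,0)=\frac{\log(1+p)}{\log((1-p)/p)}.$$
The cost is $n^{\Theta(c)}$ for all $n\ge2K$, so it is $n^{\Theta(\log n)}$ at $n=2K$.

**2. An All-or-Nothing Threshold.** When $c=o(\log n)$ and $\rho>0$, the two exponents match. Just below the threshold, no learner beats a constant by a fixed margin. Just above it, the error vanishes.

**3. A Plateau in the Token Budget.** Convexity gives $\rho(p,t)=\rho(p,0)$ for all $t\le-\Psi'(1)$. Using $\log(1/P)\ge1-P$ and (5),
$$-\Psi'(1)=\frac{2(1-p)}{1+p}\,\mathbb E\Big[P_\infty\log\frac1{P_\infty}\Big]\ge\frac{2p(1-p)}{(1+p)(1+3p)}.$$
For $p=1/3$, the density is $\log_2(4/3)\approx0.415$. Keeping the best $e^{c/6}$ tokens does not lower it.

### 4.2 Breakdown of the Law

The density $\rho(p,0)$ diverges as $p\uparrow1/2$. From that point on, the exponent is no longer linear in depth.

**Theorem 2 (Critical and Supercritical Compression).** *Let $t=0$.*

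*(a) If $p=1/2$, $\rho_*=\frac18\log\frac32$ and $0<\varepsilon<\rho_*$, then*
$$n^{(\rho_*-\varepsilon)c^2}\le\Phi\le n^{(\rho_*+\varepsilon)c^2}\,2^{O(K)}.$$

*(b) If $1/2<p<1$ and $\omega\to\infty$ with $\omega\le c$, then*
$$n^{(2p)^c/\omega}\le\Phi\le n^{\omega(2p)^c}\,2^{O(K)}.$$

The lower bounds refute the law for all $n\ge2K$. When $\log n\ge K$, the factor $2^{O(K)}$ is polynomial in $n$, and the bounds match.

## 5 Removing the Barrier by Alignment

The ALiCoT method of Li et al. (2026) supervises latent states with representations of the trace. In our setting, a one-dimensional representation suffices:
$$a(x)=\frac1{2K}\sum_v8^{-h(v)}y_v(x)\in[-1,1].$$
The sum runs over all nodes, including leaves. Its weights do not depend on the logic or the wiring.

**Theorem 3 (One Alignment Target).** *Let $0<p\le1$. Given SQ access to $(x,a(x))$, a learner recovers $f$ exactly with probability $1-o(1)$. It uses $n+O(K^2)$ queries of tolerance $K^{-O(1)}$, each a correlation of $a$ with a function of $x$.*

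## 6 Discussion and Conclusion

For random Boolean trees, the proposed law describes the phase $0<p<1/2$. Logical density is the ratio of two rates: how fast dependence spreads, and how fast large parities become rare. The form of supervision also matters. Exponentially many selected tokens can leave the exponent unchanged, while one number that mixes all tokens gives polynomial cost.

The results have three limits. The circuit is fixed, hidden and read-once, whereas NatBool-DAG states its rules in the prompt and allows reuse. The lower bounds concern SQ learners. The upper bounds use purpose-built algorithms and do not analyze Transformer training. We leave open whether the factors $e^{Cc^2}$ and $2^{O(K)}$ can be removed.

## Appendix A: Structure of Random Reasoning Trees

### A.1 Influences, Blocks and the Spectral Sample

We use three facts about a Galton–Watson process $(Y_k)$ with bounded offspring of mean $m$ (Athreya and Ney, 1972, Ch. I).

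- If $m>1$, every moment of $Y_k/m^k$ is bounded in $k$.
- If $m>1$, then $\Pr(1\le Y_k\le A)\to0$ for each fixed $A$.
- If $m=1$ and the variance is positive, then $\Pr(Y_k>0)=O(1/k)$.

**Influences.** We identify leaves with their coordinates. The gates extend multilinearly as $\xi uw$ and $\xi(u+w+uw-1)/2$. Along the path from a node $w$ up to an ancestor $v$, call each sibling an XOR-sibling or AND-sibling according to its parent. Then
$$\frac{\partial y_v}{\partial y_w}=\pm\prod_{\text{XOR-siblings }u}y_u\prod_{\text{AND-siblings }u}\frac{1+y_u}2.\tag1$$
So the influence $I_w=\mathbb E_x(\partial f/\partial y_w)^2$ is the product of $P_u$ over the AND-siblings up to the root. It is independent of the subtree of $w$, and
$$\mathbb E\sum_{h(w)=h}I_w=(1+p)^{c-h}.\tag2$$

Each $P_v\in(0,1)$ is a multiple of $2^{-2^{h(v)}}$. At an AND node, $\beta_v=\xi_v(2P_1P_2-1)$, where subscripts $1,2$ denote the children. This is nonzero, because two dyadic rationals in $(0,1)$ cannot have product $1/2$.

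**Blocks.** The *block* $\mathcal B_v$ consists of the leaves whose path up to and including $v$ has no AND gate. Put $Z_v=|\mathcal B_v|$. Then
$$y_v=\pm\chi_{\mathcal B_v}\prod_uy_u,\tag3$$
where $u$ ranges over the maximal AND nodes in the subtree of $v$. In particular, $Z_v\ge1$ implies $\beta_v=0$. At height $h$, the size $Z_h$ is generation $h$ of a Galton–Watson process with generating function $g(z)=1-p+pz^2$.

**Spectral sample.** Given $G$, let $\mathcal S$ be a random set of leaves with law $\hat f(S)^2$. It meets the subtree of $v$ with probability $I_v(1-\beta_v^2)$.

Suppose $f=F(\sigma_1f_1,\dots,\sigma_kf_k)$, with the $f_j$ on disjoint variables and independent uniform signs $\sigma_j$. Write $S_j$ for the part of $S$ in the variables of $f_j$. Orthogonality in $\sigma$ gives
$$\mathbb E_\sigma\hat f(S)^2=\sum_A\hat F(A)^2\prod_{j\in A}\hat f_j(S_j)^2\prod_{j\notin A}\mathbf 1[S_j=\emptyset].\tag4$$
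Thus, after averaging over $\sigma$, we may *activate* a set $A$ drawn from the spectral sample of $F$, and then sample independently below each active input.

XOR activates both children, and AND activates a uniform subset. So $|\mathcal S|$ is a Galton–Watson generation with generating function $ps^2+(1-p)(1+s)^2/4$ and mean $1+p$. Its extinction probabilities give
$$\mathbb E\beta_h^2\uparrow\frac{1-p}{1+3p},\qquad \mathbb E[P_h(1-P_h)]\downarrow\frac p{1+3p}.\tag5$$

### A.2 Tokens Are Rarely Almost Constant

**Lemma 4.** *For $0<p\le1$, $\sup_h\mathbb EP_h^{-\theta}\to1$ as $\theta\downarrow0$.*

*Proof.* Let $a_h(\delta)=\Pr(\min(P_h,1-P_h)<\delta)$ for $\delta<1/2$, and abbreviate it to $a$. An XOR node is within $\delta^2$ of constant only if both children are within $\delta$ of constant. For an AND node, some child must have $P_i<\delta$, or both must have $P_i>1-\delta$. By symmetry this has probability $(a-a^2/4)+a^2/4=a$. Hence
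$$a_{h+1}(\delta^2)\le(1-p)a+pa^2.$$
By (5) and Markov's inequality, $\sup_ha_h(\delta)<1$ for some $\delta$. Iterates of the displayed map tend to zero from any point of $[0,1)$. At bounded heights $P_h$ takes finitely many values in $(0,1)$. Therefore $\sup_ha_h(\delta)\to0$ as $\delta\to0$. Fix $\delta$ making this supremum at most $p/8$.

Let $u_h=\mathbb EP_h^{-\theta}-1$ and $\zeta=\delta^{-\theta}-1$. With probability $(1-p)/2$ we have $P_v=P_1P_2$. Otherwise $P_v\ge\min(P_i,1-P_i)$ for both $i$. In the latter case, use child 1 if this minimum is at least $\delta$, and child 2 if not. This gives $\mathbb EP_v^{-\theta}-1\le\zeta+(p/8)\,2u_h$. Thus
$$u_{h+1}\le(1-p)(u_h+u_h^2/2)+pu_h/4+\zeta.$$
If $u_h\le p/2$, the right side is at most $(1-p/2)u_h+\zeta$. Since $u_0\le\zeta$, induction gives $u_h\le2\zeta/p$ for small $\theta$. ∎

By Fatou's lemma, $P_\infty$ has a finite negative moment. So $P_\infty>0$ almost surely, and $\Psi$ is smooth near $[0,1]$.

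### A.3 Tokens Are Rarely Almost Balanced

AND nodes have nonzero means, but dyadicity only bounds these below by $2^{-2^h}$. The next lemma is what allows $n$ to be as small as $2K$. Put
$$\ell_h(u)=\min\{h,\max\{0,\log(1/|u|)\}\}.$$
Then $\ell_h(uw)\le\ell_h(u)+\ell_h(w)$ and $\ell_{h+1}\le\ell_h+1$.

**Lemma 5.** *For $0<p<1/2$ there is $\theta_0>0$ such that $\mathbb Ee^{\theta_0\ell_h(\beta_h-b)}\le2$ for all $h$ and all real $b$.*

*Proof.* A node satisfies $\mathcal A_0$ if some path from it to a leaf has only AND gates. It satisfies $\mathcal A_{j+1}$ if it is a leaf, an AND with a child satisfying $\mathcal A_j$, or an XOR with both children satisfying $\mathcal A_j$.

The failure probability of $\mathcal A_0$ is an iterate of $d\mapsto p+(1-p)d^2$ from $0$. So it is at most $d_0=p/(1-p)<1$. At every height, $\mathcal A_j$ therefore fails with probability at most $d_j$, where
$$d_{j+1}=d_j\big(2p+(1-2p)d_j\big),\qquad d_j\to0.$$

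**Step 1: a small-ball bound on $\mathcal A_j$.** We show that there are $C_j,\gamma_j>0$ with
$$\Pr(\mathcal A_j,\ |\beta_h-b|\le\delta)\le C_j\delta^{\gamma_j}\qquad(e^{-h}\le\delta\le1).\tag6$$
Fix $\theta_1>0$ with $\sup_h\mathbb EP_h^{-\theta_1}\le2$.

For $j=0$, condition on the leftmost AND path. Its siblings remain independent. Each is either unconditioned or conditioned to fail $\mathcal A_0$, an event of probability at least $p$. So their values $P_u$, listed from the top as $Q_0,Q_1,\dots$, satisfy $\mathbb EQ_i^{-\theta_1}\le2/p$ and $\Pr(Q_i\le1/2)\ge1/2$.

Along the path, $P$ is transformed by independent maps $F_i$, equal to $u\mapsto Q_iu$ or $u\mapsto1-Q_iu$ with equal probability. For $2k\le h$, the value $P_h$ lies in the nested intervals
$$J_k=F_0\circ\dots\circ F_{2k-1}([0,1]).$$
Given the first $2k$ maps, $J_{k+1}$ lies in either specified end quarter of $J_k$ with probability at least $1/16$. If $|J_k|>2\delta$, a fixed interval of length $\delta$ misses one of these quarters. Hence it contains $P_h$ with probability at most
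$$(15/16)^k+\Pr(|J_k|\le2\delta)\le(15/16)^k+(2\delta)^{\theta_1}(2/p)^{2k}.$$
Take $k=\lfloor\gamma\log(1/\delta)\rfloor$ with $\gamma\le1/2$ small. This proves (6) for $j=0$.

For the induction, we may assume $h\ge2$, so that $\sqrt\delta\ge e^{-(h-1)}$. Consider an AND node whose child 1, say, satisfies $\mathcal A_j$. Either $P_2<\sqrt\delta$, or $\beta_1$ lies within $\sqrt\delta$ of a number determined by child 2 and $\xi_v$. At an XOR node the same holds with $|\beta_2|$ in place of $P_2$, and both children satisfy $\mathcal A_j$. Lemma 4 and the induction hypothesis bound each event by a constant times a positive power of $\delta$.

**Step 2: contraction.** Below, $o(1)$ refers to $\theta\downarrow0$ with $j$ fixed, uniformly in $h,b$. By (6),
$$\mathbb E[e^{\theta\ell_h(\beta_h-b)};\mathcal A_j]\le\Pr(\mathcal A_j)+o(1).$$
Let $E_h=\sup_b\mathbb Ee^{\theta\ell_h(\beta_h-b)}$, and suppose $E_h\le2$. Let $v$ have height $h+1$.

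If $v$ is XOR, subadditivity and conditioning on child 2 give $\mathbb Ee^{\theta\ell_h(\beta_v-b)}\le E_h^2$. The case $\beta_2=0$ is covered because $\ell_h(0)=h$ is maximal.

If $v$ is AND, then $\ell_h(\beta_v-b)\le\log(1/P_2)+\ell_h(\beta_1-b')$, with $b'$ independent of child 1. Use this when child 1 satisfies $\mathcal A_j$, and the symmetric inequality otherwise. By Lemma 4, the expectation is at most
$$\Pr(\mathcal A_j)+\Pr(\mathcal A_j^c)E_h+o(1)\le1+d_j+o(1).$$
Consequently
$$E_{h+1}\le e^\theta\big[pE_h^2+(1-p)(1+d_j+o(1))\big].$$
Choose $z\in(1,\min\{2,z_*\})$, so that $g(z)<z$. Take $j$ large and then $\theta$ small. Since $E_0=1$, induction gives $E_h\le z$. ∎

### A.4 Large Blocks

**Lemma 6.**

*(a) Let $0<p<1/2$ and $\delta>0$. For all large $r$, some $h=O(\log r)$ satisfies $\Pr(Z_h\ge r)\ge z_*^{-r}e^{-\delta r}$.*

*(b) Let $p=1/2$. Then $\Pr(Z_h\ge r)\le2e^{-2r/(h+3)}$. If $r=\Theta(h^2)$, then $\Pr(Z_h\ge r)\ge e^{-(2+o(1))r/h}$.*

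*Proof.* For $k\le2^j$, the $k$ leftmost nodes at depth $j$ have at most $k+j$ proper ancestors. Making these XOR gives
$$\Pr(Z_{h+j}\ge kr_0)\ge p^{k+j}\Pr(Z_h\ge r_0)^k.\tag7$$

(a) Fix $z>z_*$. There are pairs $(h_0,r_0)$, with $r_0$ arbitrarily large, such that $\Pr(Z_{h_0}\ge r_0)\ge z^{-r_0}$. Otherwise $g^{\circ h}(z')=\mathbb E(z')^{Z_h}$ would be bounded for $z_*<z'<z$, whereas it diverges. Take $z$ close to $z_*$ and fix a large such $r_0$. Apply (7) with $k=\lceil r/r_0\rceil$ and $j=\lceil\log_2k\rceil$.

(b) In the coordinate $u=1/(z-1)$, the map $g$ becomes
$$u\mapsto u-\tfrac12+\tfrac1{4u+2}.$$
Starting at $u=h/2+1$ gives $\mathbb E(1+\frac2{h+2})^{Z_h}\le2$. Markov's inequality and $\log(1+\frac2{h+2})\ge\frac2{h+3}$ give the upper bound.

For fixed $a>0$, now take $z=\exp(2/h-4ah^{-3/2})$. Then $u$ starts at $h/2+a\sqrt h+O(1)$, and after $h$ steps it equals $a\sqrt h+O(\log h)$. Put $X=4Z_hh^{-3/2}$. Since $\Pr(Z_h>0)=O(1/h)$,
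$$\sqrt h\,\mathbb E[e^{2Z_h/h}e^{-aX};Z_h>0]\to1/a.$$
Convergence of Laplace transforms for all $a>0$ implies convergence of the measures on bounded continuity intervals (Feller, 1971, XIII.1, Theorem 2a). The limit here is Lebesgue measure, so
$$\sqrt h\,\mathbb E[e^{2Z_h/h};\,4\le X\le4+\delta]\to\delta$$
for each $\delta>0$. Hence $\Pr(Z_h\ge h^{3/2})\ge e^{-(2+o(1))\sqrt h}$. Apply (7) at height $h-j$, with $j=\lceil\log_2h\rceil$ and $k=\lceil r/(h-j)^{3/2}\rceil=O(\sqrt h)$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Unsupervised Blocks Are Hidden

**Lemma 7.** *Fix $G$ and $R$. Let $\mathcal H$ be a set of nodes with disjoint subtrees, each disjoint from $R$ and satisfying $Z_v\ge r\ge1$. Let $w$ be the probability that $\mathcal S$ is nonempty and avoids all these subtrees, and put $\Lambda=(n/2r)^r$. For every learner of cost at most $B$, some oracle makes its output $H$ satisfy*
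$$\mathbb E[Hf]\le|\beta_{\rm root}|+\sqrt w+K/\sqrt\Lambda+2BK^2/\Lambda.$$

*Proof.* Fix the learner's randomness and the wiring outside the blocks $\mathcal B_v$, $v\in\mathcal H$. By (3), all labels depend on these blocks only through their parities. Define a null distribution by replacing those parities with independent fair signs. It does not depend on the remaining wiring.

Fix a query, and make the replacements one at a time. The change at $v$ is $\hat\psi(\iota(\mathcal B_v))$ for a function $|\psi|\le1$. Indeed, $\psi(x)$ is half the difference of the query at the two values of this parity, averaged over the signs already introduced. It does not depend on the wiring of $\mathcal B_v$.

Given all other wiring, $\iota(\mathcal B_v)$ is uniform among $\binom{n-K+Z_v}{Z_v}\ge\Lambda$ sets. By Parseval, the change has mean square at most $1/\Lambda$. The total change therefore has $L^2$ norm at most $K/\sqrt\Lambda$.

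Let the oracle return the null expectation whenever that is allowed. Running the learner on null answers fixes $q$ queries and an output $H_0$. By Chebyshev's inequality, $H=H_0$ except with probability $BK^2/\Lambda$.

Under the null distribution, the conditional mean of the answer is the sum of the Fourier terms of $f$ that avoid the subtrees. Its correlation with $H_0$ is at most $|\beta_{\rm root}|+\sqrt w$. Apply the replacement bound once more, to this correlation. ∎

### B.2 The Answer Depends on Large Blocks

Write $c=k+LM+h$. Below the first $k$ levels, divide the next $LM$ levels into *slabs*, which are subtrees of height $M$. A *marking rule* selects some of the $2^M$ inputs of a slab as a function of its gates, ignoring the sign of its root. Let $m$ be the expected total influence of the marked inputs on the slab, computed with uniform inputs.

Let $\mathcal L$ consist of the height-$h$ nodes with $Z_v\ge r\ge1$ whose path uses a marked input in every slab. Let $N$ count the nodes of $\mathcal L$ whose subtrees meet $\mathcal S$. Put $\mu=m^L\Pr(Z_h\ge r)$.

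**Lemma 8.** *Fix $M$ and a marking rule with $m>1$. If $k\to\infty$ and $\liminf\mu>0$, then $\Pr(\mathcal S\ne\emptyset,\ N<\mu)\to0$.*

*Proof.* The set $\mathcal L$ does not depend on the signs at slab roots or at height $h$. We may therefore generate $(\mathcal L,\mathcal S)$ by applying (4) at each cut. An active node of $\mathcal L$ has mean zero, so its own spectral sample is nonempty.

Let $Y$ be the number of active nodes at depth $k$. Then $\mathcal S\ne\emptyset$ requires $Y\ge1$, and $\Pr(1\le Y\le A)\to0$ for each $A$. Below each such node, the active marked inputs form an independent Galton–Watson process of mean $m$. Its last generation is thinned independently with probability $\Pr(Z_h\ge r)$.

So $N$ is a sum of $Y$ independent variables of mean $\mu$ and second moment at most $C\mu^2+\mu$. Chebyshev's inequality gives $\Pr(N<\mu\mid Y)=O(1/Y)$. ∎

### B.3 The Lower Bound

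We mark paths so that their total influence is large but is spread over too many nodes for the teacher to cover.

Let $s$ attain the minimum in Definition 2. Put $D=\rho\log z_*$, $a=-\Psi'(s)$, $\delta=\frac\varepsilon8\log z_*$ and $\alpha=a-\delta$. The first-order conditions at $s$ are
$$(1-s)(t-a)\ge0,\qquad s(a-t)\ge0.\tag8$$

**The marking rule.** Let $\mathcal F_j$ be generated by the top $j$ levels of gates of the infinite tree, and set $P'_j=\mathbb E[P_\infty^2\mid\mathcal F_j]/P_j$. Then $P_j\le P'_j\le1$, and $P_j'\to P_\infty$ almost surely.

For a slab input, consider the sibling along its path that lies $j$ levels above the inputs, $0\le j<M$. Put $(X_j,X'_j)=(1,1)$ for an XOR-sibling. For an AND-sibling, put $(X_j,X'_j)=(P_j,P'_j)$, evaluated on its gates inside the slab. These pairs are independent, and the input's influence on the slab is $\prod X_j$. Mark the input if $\prod X'_j\le e^{-\alpha M}$.

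Tilt the law of each pair by $X_j^s/\mathbb EX_j^s$, a density bounded by $2$. Writing $\widetilde{\mathbb E}$ for the tilted expectation,
$$m=\prod_{j<M}(2\,\mathbb EX_j^s)\cdot\widetilde{\mathbb E}\Big[\prod_jX_j^{1-s};\ \text{marked}\Big].$$
By Lemma 4, $\log X_j$ and $\log X'_j$ are bounded in $L^2$. Their tilted means both tend to $\Psi'(s)=-a$. The weak law of large numbers gives $M^{-1}\log m\ge\Psi(s)-(1-s)a-\delta$ for a large fixed $M$. By (8),
$$M^{-1}\log m\ge D-\delta>0,\qquad M^{-1}\log m+\alpha-t\ge D-2\delta.$$

Take $r=\lceil(\rho-\varepsilon/2)c\rceil$. Lemma 6(a) gives $h=O(\log c)$ with $\Pr(Z_h\ge r)\ge e^{-(D-3\delta)c}$. Choose $k=\sqrt c+O(1)$ so that $L$ is an integer. Then
$$\mu\ge e^{2\delta c-o(c)},\qquad\mu\,e^{\alpha LM-tc}\,2^{-k}\ge e^{\delta c-o(c)}.\tag9$$

**The teacher covers few blocks.** For an AND-sibling $u$ as above, Jensen's inequality bounds the conditional expectation of $P_u^2$, given the slab, by $X_jX'_j$. Along a fixed path, the siblings in different slabs have disjoint subtrees. Therefore
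$$\mathbb E\sum_{v\in\mathcal L}I_v^2\le2^k(me^{-\alpha M})^L\Pr(Z_h\ge r)=2^k\mu e^{-\alpha LM}.$$
Call $v\in\mathcal L$ *covered* if its subtree meets $R$. Fewer than $e^{tc}$ nodes are covered. By Cauchy–Schwarz and (9), the expected number of covered nodes whose subtrees meet $\mathcal S$ is at most
$$\mathbb E\sum_{v\text{ covered}}I_v\le\big(e^{tc}2^k\mu e^{-\alpha LM}\big)^{1/2}=o(\mu).$$

Let $\mathcal H$ be the uncovered nodes of $\mathcal L$. Lemma 8 and Markov's inequality give $\mathbb Ew\to0$ in Lemma 7. Also $\Lambda=n^{(1-o(1))r}$, so $BK^2/\Lambda\to0$ for $B=n^{(\rho-\varepsilon)c}$. Since the error is $(1-\mathbb E[Hf])/2$, the lower bound follows. ∎

### B.4 Inputs Have Low-Order Witnesses

For a leaf $i$, define
$$W_i=\min_{S\ni i}z^{|S|}|\hat f(S)|^{-\theta}.$$
If $W_i\le z^r$, then $i$ lies in a set of size at most $r$ whose coefficient has modulus at least $z^{-r/\theta}$.

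**Lemma 9.** *Let $0<p<1/2$, $1<z<z_*$ and $\eta>0$. There is $\theta>0$ such that, for each $s\in[0,1]$ and all large $c$,*
$$\mathbb E\sum_iI_i^sW_i\le e^{(\Psi(s)+\eta)c}.$$

*Proof.* Fix $0<\nu<\min\{\theta_0/2,\eta/3\}$. Put $b_0=z$ and $b_{h+1}=g(b_h)+\zeta$. For small $\zeta>0$, this sequence stays above $1+\zeta$ and decreases to a limit below $e^\nu$. Thus $z\prod_{j<h}b_j\le C_1e^{\nu h}$, with $C_1$ independent of $\theta$. We take $\theta\le\min\{1,\theta_0\}$ small enough that $\sup_h\mathbb EP_h^{-\theta}\le1+\zeta$.

Let $A_v=\min_Sz^{|S|}|\hat y_v(S)|^{-\theta}$, allowing $S=\emptyset$. We prove by induction that $\mathbb EA_v\le b_{h(v)}$. At a leaf, $A_v=z$.

Let $N_v$ be the same minimum over sets containing the leftmost leaf below $v$. By (1),
$$N_v\le z\prod_{\text{XOR-siblings}}A_u\prod_{\text{AND-siblings}}P_u^{-\theta}.\tag{10}$$
So the induction hypothesis gives $\mathbb EN_v\le C_1e^{\nu h}$ at height $h$.

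Now let $v$ have height $h+1$. If it is XOR, then $A_v\le A_1A_2$, which contributes at most $pb_h^2$. If it is AND, there are two cases.

- If $|\beta_v|\ge e^{-h-1}$, take $S=\emptyset$. By Lemma 5 and Jensen's inequality, the contribution is at most $1-p+(2^{\theta/\theta_0}-1)$.
- If $|\beta_v|<e^{-h-1}$, then $P_1,P_2>1/4$. A nonempty set below child 1 has $\hat y_v(S)=\pm P_2\hat y_1(S)$, and symmetrically for child 2. Thus $A_v\le4\min(N_1,N_2)\le4\sqrt{N_1N_2}$. By Lemma 5, Cauchy–Schwarz and independence, the contribution is at most $4(2e^{-\theta_0h})^{1/2}C_1e^{\nu h}$.

The last bound is at most $\zeta/2$ for $h\ge h_0$, where $h_0$ does not depend on $\theta$. For $h<h_0$, use $S=\emptyset$ in both cases, together with $|\beta_v|\ge2^{-2^{h_0}}$. For small $\theta$, the total AND contribution is therefore at most $1-p+\zeta$ at every height. This completes the induction.

The analogue of (10) holds for $W_i$. Using $P^{s-\theta}\le P^s+P^{-\theta}-1$ and $\mathbb EP_h^s\ge1/2$, we get
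$$\mathbb E[I_i^sW_i]\le z\prod_{h<c}\big(pb_h+(1-p)\mathbb EP_h^{s-\theta}\big)\le z\prod_{h<c}b_h^2\big(p+(1-p)\mathbb EP_h^s\big).$$
Summing over the leaves gives at most $e^{(\Psi(s)+2\nu+o(1))c}$. ∎

### B.5 Reconstruction with Missing Inputs

The learner will miss some inputs, so it must reconstruct a conditional expectation.

**Lemma 10.** *Suppose a known set $V$ is a union of sets $S$ with $|S|\le d$ and $|\hat f(S)|\ge\tau_0$, where $d\ge1$ and $\tau_0\le1$. Let $F=\mathbb E[f\mid x_V]$. With probability at least $1-1/K$, using $O(K^2)$ queries of tolerance $(\tau_0/K)^{O(d)}$, one can construct a function within $1/2$ of $F$ everywhere.*

*Proof.* Extend $F$ multilinearly to $[-1,1]^V$. It is computed by the tree with inputs outside $V$ set to zero. All its mixed derivatives have modulus at most $1$.

**Step 1: a base point.** Draw $a$ uniformly from $[-\eta,\eta]^V$, with $\eta=\tau_0/2K$. For each given set $S$,
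$$|\partial_SF(a)|\ge\tau_0-K\eta=\tau_0/2.$$
For any multilinear $Q$, conditioning on all coordinates but $j$ shows
$$\Pr\big(|Q(a)|<\eta K^{-3}|\partial_jQ(a)|\big)\le K^{-3}.$$
For each $i\in V$, choose a given set containing it and remove the other derivatives one at a time. By a union bound over at most $K^2$ events, with probability at least $1-1/K$,
$$|\partial_iF(a)|\ge\sigma:=\tfrac{\tau_0}2(\eta K^{-3})^d\quad\text{for all }i\in V.$$
Note that $K\le1/\sigma$.

We have $F(b)=\mathbb E[f\prod_{i\in V}(1+b_ix_i)]$. The weight is at most $7$ if $b\in[-1,1]^V$ differs from $a$ in at most two coordinates. So queries of tolerance $\delta\sigma^{O(1)}$ estimate $F(a)$, each $\partial_iF(a)$, and each
$$\kappa_{ij}=\frac{\partial_i\partial_jF(a)}{\partial_iF(a)\,\partial_jF(a)}$$
to within $\delta$. We take $\delta=\sigma^{C}$ for a large absolute constant $C$.

**Step 2: an exact identity.** For $U\subseteq V$, let $\Gamma_U(x)=F(x_U,a_{V\setminus U})-F(a)$. Define
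$$b\oplus_\kappa b'=b+b'+\kappa bb',$$
which is commutative and associative. Write $U\cap v$ for the part of $U$ below $v$.

For a node above some leaf of $V$, let $D_v=\partial F/\partial y_v$ at $a$. Then $|D_v|\ge\sigma$, and $\Gamma_{U\cap v}$ is $D_v$ times the change in $y_v$. If both children $u,w$ lie above leaves of $V$, expanding the bilinear gate gives
$$\Gamma_{U\cap v}=\Gamma_{U\cap u}\oplus_{\kappa_v}\Gamma_{U\cap w},\qquad\kappa_v=\frac{D_v}{D_uD_w}\cdot\frac{\partial^2y_v}{\partial y_u\partial y_w}.\tag{11}$$
By the chain rule, $\kappa_{ij}=\kappa_v$ for all $i\in V\cap u$ and $j\in V\cap w$.

**Step 3: approximate splits.** Suppose $U=U_1\sqcup U_2$, $|\kappa|\le2\sigma^{-2}$, and $|\kappa_{ij}-\kappa|\le3\delta$ for all $i\in U_1$, $j\in U_2$. We claim that
$$|\Gamma_U-\Gamma_{U_1}\oplus_\kappa\Gamma_{U_2}|\le\delta_1:=\delta\sigma^{-C_0}\tag{12}$$
for an absolute $C_0\ge1$ independent of $C$.

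Define $e_v$ by $\Gamma_{U_1\cap v}\oplus_\kappa\Gamma_{U_2\cap v}=\Gamma_{U\cap v}+D_ve_v$. Here $e_v=0$ unless the subtree meets both parts. If only one child $u$ meets $U$, then $|e_v|\le|e_u|$.

In the remaining case, some pair from different parts has lowest common ancestor $v$, so $|\kappa_v-\kappa|\le3\delta$. Apply (11) to $U_1$ and $U_2$ and regroup the four terms by child. The regrouping is exact when $\kappa_v=\kappa$, so it costs $\delta\sigma^{-O(1)}$. After division by $D_v$, the regrouped expression is the change in the gate at $v$ with its inputs perturbed by $e_u$ and $e_w$. Hence
$$|e_v|\le|e_u|+|e_w|+|e_ue_w|+\delta\sigma^{-O(1)}.$$
It follows that $1+|e_{\rm root}|\le(1+\delta\sigma^{-O(1)})^K$, which proves (12).

**Step 4: the algorithm.** Starting with $V$, recursively split each non-singleton set $U$ so that all estimated cross-pair values lie within $2\delta$ of one estimated value $\kappa$. Such a split exists at the lowest common ancestor of $U$. To find one, try each estimate as $\kappa$, and compute the components of the graph of violating pairs.

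Set $H_U=H_{U_1}\oplus_\kappa H_{U_2}$. At a singleton, use the estimate of $\Gamma_{\{i\}}=\partial_iF(a)(x_i-a_i)$. Output $H_V$ plus the estimate of $F(a)$, with $H_\emptyset=0$.

**Step 5: stability.** The learned tree may differ from the true one. Put $E_U=H_U-\Gamma_U$. By (12), up to an error of at most $\delta_1$,
$$E_U=(1+\kappa\Gamma_{U_2})E_{U_1}+(1+\kappa\Gamma_{U_1})E_{U_2}+\kappa E_{U_1}E_{U_2}.\tag{13}$$
Along an upward path $U^0\subset\dots\subset U^k$ of the learned tree, let $\lambda_1,\dots,\lambda_k$ be the multipliers in parentheses. We show by induction on $k$ that $|\lambda_1\cdots\lambda_k|\le2/\sigma$.

Fix $i\in U^0$ and put $d_l=\partial_i\Gamma_{\{i\}\cup(U^l\setminus U^0)}$. Inequality (12) also applies to subsets of the two sides of a split. Evaluating it at $x_i=\pm1$ gives $|d_l-\lambda_ld_{l-1}|\le\delta_1$. Since $|d_0|\ge\sigma$ and $|d_k|\le1$, the bound for shorter paths yields
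$$\sigma|\lambda_1\cdots\lambda_k|\le1+2K\delta_1/\sigma\le2.$$

Now unroll (13) over the at most $2K$ nodes below $U$. If every proper descendant has error at most $8K\delta_1/\sigma$, each quadratic term is at most $\delta_1$ for large $C$. Then $|E_U|\le2K\cdot(2/\sigma)\cdot2\delta_1=8K\delta_1/\sigma$ as well. By induction the total error is at most $\delta+8K\delta_1/\sigma\le1/2$. ∎

### B.6 The Upper Bound

Let $r=(\rho+\varepsilon/2)c$. Choose $z\in(1,z_*)$ and $\eta>0$ with
$$(\rho+\varepsilon/2)\log z\ge\rho\log z_*+3\eta.$$
Call a leaf *hard* if $W_i>z^r$. Let $s$ attain the minimum in Definition 2. Lemma 9 and Markov's inequality give, with probability $1-o(1)$,
$$\sum_{i\text{ hard}}I_i^s\le e^{((1-s)t-\eta)c}.$$
Hence at most $e^{(t-\eta)c}$ hard leaves have $I_i\ge e^{-tc}$. The other hard leaves have total influence at most $e^{-\eta c}$. Lemma 9 with $s=0$ also shows that, with probability $1-o(1)$, all leaves have $W_i\le z^d$ for a fixed $d=O(c)$ with $d\ge r$.

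**Teacher.** For each hard leaf with $I_i\ge e^{-tc}$, take a set attaining $W_i$ and keep the parents of all its leaves. This uses at most $de^{(t-\eta)c}<e^{tc}$ tokens. If either event above fails, keep nothing.

**Learner.** A kept token has correlation at least $1/2$ in modulus with the product of its two inputs, and zero with every other pair. So $Kn^2$ queries reveal the set $V_0$ of inputs to kept tokens.

Put $\tau_1=z^{-d/\theta}=e^{-O(c)}$. Estimate $\hat f(S)$ to within $\tau_1/4$ for all $|S|\le r$, and for all $S\subseteq V_0$ with $|S|\le d$. Let $V$ be the union of the sets whose estimates have modulus at least $3\tau_1/4$.

Then $V$ contains all leaves except a set of total influence at most $e^{-\eta c}$. So $F=\mathbb E[f\mid x_V]$ satisfies $\mathbb E_x(f-F)^2\le e^{-\eta c}$. Apply Lemma 10 with $\tau_0=\tau_1/2$ and output the sign of the result. A mistake requires $|f-F|\ge1/2$, which has probability at most $4e^{-\eta c}$.

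The learner makes $(n+1)^r+Kn^2+e^{O(c^2)}$ queries of tolerance $e^{-O(c^2)}$. This proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

**Lower bounds.** Use Lemma 8 with $M=1$ and all inputs marked, so that $m=1+p$. Use Lemma 7 with $\mathcal H=\mathcal L$. It suffices to check that $\liminf\mu>0$ and $BK^2/\Lambda\to0$.

For (a), take $h=\lfloor c/2\rfloor$, $k=\lfloor\sqrt c\rfloor$ and $r=\lceil(\rho_*-\varepsilon/2)c^2\rceil$. Lemma 6(b) gives
$$\log\mu\ge4\rho_*c-(4\rho_*-2\varepsilon)c-o(c)\to\infty.$$
Also $\Lambda=n^{(1-o(1))r}$, as required.

For (b), take $r=\lceil(2p)^c/\sqrt\omega\rceil$ and $L=0$. Let $k\to\infty$ with $(2p)^k\le\sqrt\omega/4$. Then $r\le\frac12\mathbb EZ_h$, so the Paley–Zygmund inequality bounds $\mu$ away from zero. With $\gamma=\log_2(1/p)>0$, we have $r\le K^{1-\gamma}$. Thus $\Lambda\ge(n/2)^{\gamma r}$, which suffices for $B=n^{(2p)^c/\omega}$.

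**Upper bounds.** The coefficients of $f$ are multiples of $2^{-K}$, so tolerance $2^{-K}/3$ determines them exactly. Start with $V=\emptyset$. While some $S$ has $\hat f(S)\ne0$ and $1\le|S\setminus V|\le r$, add it to $V$. Output the sign of $\mathbb E[f\mid x_V]$. The cost is $(n+1)^r2^{O(K)}$.

Call $v$ *bad* if $Z_v>r$. We claim that $V$ contains every leaf without a bad ancestor. Call a node a *top* if it is the root or has an AND parent. The blocks of the tops partition the leaves. For a top $v$ with nonempty block, let $S$ be the union of the blocks of all tops from the root to $v$.

Apply (3) successively along this path. It expresses $\hat f(S)$ as a signed product of probabilities $P_u$ and means of AND nodes. All these factors are nonzero. If no top on the path is bad, induction from the root gives $S\setminus V\subseteq\mathcal B_v$ at termination. The stopping rule then forces $\mathcal B_v\subseteq V$, proving the claim.

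Replace the values of the maximal bad nodes by independent copies, one at a time. Each replacement changes the answer with probability at most $I_v$. The result is a randomized predictor from $x_V$, and our output is at least as accurate. By (2), the expected error is at most
$$\sum_{h\le c}(1+p)^{c-h}\Pr(Z_h>r).\tag{14}$$

For (a), take $r=\lceil(\rho_*+\varepsilon/2)c^2\rceil$. Use Lemma 6(b) and $(c-h)(h+3)\le(c+3)^2/4$. Each term of (14) is at most
$$2\exp\Big(\frac{2\rho_*(c+3)^2-2r}{h+3}\Big)=e^{-\Omega(c)}.$$

For (b), take $r=\lfloor\omega(2p)^c/2\rfloor$ and an integer $j$ with $(2p)^j>1+p$. Since $\mathbb EZ_h^j=O((2p)^{hj})$, Markov's inequality bounds (14) by $O(\omega^{-j})$. ∎

## Appendix D: Proof of Theorem 3

By Lemma 4, symmetry and a union bound, with probability $1-o(1)$ every node satisfies $1-\beta_v^2\ge K^{-C}$. We recover the tree from the leaves upward.

The quantity $2K\,\mathbb E[ax_i]$ is zero for an unused coordinate. For a leaf, it is within $\sum_{j\ge1}8^{-j}=1/7$ of the leaf's sign. So $n$ queries identify all leaves and their signs.

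Suppose the functions $y_u$ at height $h$ are known. They are independent, and their means can be computed exactly. For distinct $u,w$ at this height, consider
$$M_{uw}=2K\,8^{h+1}\,\frac{\mathbb E[a\,(y_u-\beta_u)(y_w-\beta_w)]}{(1-\beta_u^2)(1-\beta_w^2)}.$$
Nodes of height at most $h$ contribute zero. A higher node $v$ contributes
$$8^{h+1-h(v)}\,\mathbb E\frac{\partial^2y_v}{\partial y_u\partial y_w}.$$
This derivative has modulus at most $1$ and vanishes unless $v$ is a common ancestor. So all nodes above height $h+1$ together contribute at most $1/7$ in modulus.

Height $h+1$ contributes $\xi_v$ if $u,w$ share an XOR parent $v$, and $\xi_v/2$ if they share an AND parent $v$. Otherwise it contributes zero. Since $1/7+1/10<1/4$, estimating each $M_{uw}$ to within $1/10$ identifies the next layer, including its types and signs. This needs tolerance $K^{-O(1)}$ and $O(K^2)$ queries over all layers. ∎
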